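\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,esint,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ln}{\mathbf L_n}
\newcommand{\Pn}{\mathbf P_n}
\newcommand{\Gn}{\mathbf G_n}
\newcommand{\sL}{\mathsf L}
\newcommand{\sD}{\mathsf D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Manifold Neural Networks on Sparse Proximity Graphs: A Universal Limit and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
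\maketitle

\begin{abstract}
Manifold neural networks process high-dimensional data with spectral filters, and they are implemented on a graph built from $n$ sample points. Existing convergence rates require the degree of this graph to grow with $n$. The graphs used in practice have a few edges per vertex, and their Laplacians are generally not even pointwise consistent. We prove that the networks converge nonetheless, for every sparse, local, stable and scale-invariant graph construction that satisfies a percolation condition. This includes weighted and unweighted $k$-nearest-neighbor graphs with any fixed $k\ge k_0(d)$, as well as the relative neighborhood and Gabriel graphs. On a manifold of dimension $d\ge2$ with any smooth positive sampling density, all of these graph Laplacians have the same limit up to a constant factor. Their resolvents converge in operator norm on every $L^p$ at the rate $n^{-1/d+o(1)}$. Normalized networks converge at the same rate, without bandlimiting, with an error that is linear in the depth and independent of the width. For every unweighted construction in the class, the exponent $1/d$ is optimal.
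\end{abstract}

\section{Introduction}

Geometric deep learning \cite{BBLSV} adapts convolutional networks to signals on graphs and manifolds. A manifold neural network (MNN) alternates pointwise nonlinearities with spectral filters of a Laplacian on a $d$-dimensional manifold $\M\subset\R^D$. When $\M$ is seen only through $n$ sample points, the network has to be run on a graph. One would like to know whether it then computes the intended function, and how accurately.

Wang, Ruiz and Ribeiro \cite{WRR} proved convergence on Gaussian kernel graphs. Using \cite{CW}, Chew, Needell and Perlmutter \cite{CNP} obtained the rate $n^{-2/(d+6)}$, up to logarithms. They left open the optimal rate, the dependence on depth and width, and non-uniform sampling. Johnson et al.\ \cite{MFCN} allowed non-uniform sampling and obtained linear dependence on the depth for normalized weights. For $k$-nearest-neighbor ($k$-NN) graphs, Calder and Garc\'ia Trillos \cite{CGT} proved the spectral rate $n^{-1/(d+4)}$. For graphs with a fixed connection radius, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} reached $n^{-2/(d+4)}$. These results, like the more recent \cite{CW26,BP}, rest on averaging over neighborhoods that contain more and more points.

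In practice, one fixes the number of neighbors. There is then no averaging at a vertex, and the rescaled graph Laplacian of a smooth function typically diverges like $n^{1/d}$. Any limit must come from homogenization, whose relevance was anticipated in \cite{CGT}. In Euclidean space, qualitative limits are known for several such graphs \cite{Rou,Fag}. The closest earlier work is that of Armstrong and Venkatraman \cite{AV1,AV2}. They proved optimal estimates, with no $n^{o(1)}$ loss, for the fixed-radius graph of a homogeneous supercritical Poisson process in a Euclidean domain. They remark that their methods should adapt to manifolds and other graphs, but do not carry this out.

We prove a limit theorem with the optimal exponent for a whole class of graph constructions with $O(n)$ edges, on a curved manifold and with non-uniform sampling. The limit is universal: the construction affects it only through one scalar, which depends on neither the manifold nor the density. The main difficulty is that the graph depends discontinuously on the distances, so curvature and variations in the density create and destroy edges. We handle this by working with the resolvent of the graph at an intermediate scale. At that scale the altered edges are rare enough to be treated as defects in a flat model.

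\subsection{Notation}
Throughout, $\M\subset\R^D$ is smooth, compact, connected, without boundary, and of dimension $d\ge2$. The points $x_1,\dots,x_n$ are i.i.d.\ with law $\mu=\rho\vol$, where $\rho$ is smooth and positive. We put
\[
\e=n^{-1/d},\qquad \e_\delta=n^{-1/d+\delta}.
\]
For a graph $\Gn$ with $N$ vertices, $\|\mathbf x\|_{L^2(\Gn)}^2=N^{-1}\sum_v|\mathbf x(v)|^2$, and $\Pn f$ is the restriction of $f$ to the vertices. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Constants may depend on $\M$, $\rho$ and the graph construction.

\section{Manifold Neural Networks}

Our limiting operator is
\[
\cL f=-\rho^{-1}\operatorname{div}\big(\rho^{1-2/d}\nabla f\big).
\]
It is the Laplace--Beltrami operator of the induced metric multiplied by $\rho^{2/d}$, and the volume measure of that metric is $\mu$. The same operator and conformal change arise when $k\to\infty$ \cite{THJ,BS,CGT}. For uniform sampling on a manifold of volume one, $\cL$ is the operator of \cite{CNP}.

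Let $\sigma$ be $1$-Lipschitz and let $\widehat H_\ell(\lambda)=(\widehat h^{pq}_\ell(\lambda))$ be the $F_\ell\times F_{\ell-1}$ matrix of filters in layer $\ell$. Given $f_0=f:\M\to\R^{F_0}$, the MNN of \cite{WRR} and its implementation with a graph Laplacian $\Ln$ are
\begin{equation}\label{eq:net}
f_\ell=\sigma\big(\widehat H_\ell(\cL)f_{\ell-1}\big),\qquad
\mathbf x_\ell=\sigma\big(\widehat H_\ell(\Ln)\mathbf x_{\ell-1}\big),\qquad \mathbf x_0=\Pn f,
\end{equation}
for $1\le\ell\le L$.

\begin{definition}[Filters]
A filter $\widehat H$ is \emph{non-amplifying} if $\|\widehat H(\lambda)\|\le1$ in operator norm for all $\lambda\ge0$. It is \emph{$C_H$-log-Lipschitz} if
$\|\widehat H(\lambda)-\widehat H(\lambda')\|\le C_H|\log(1+\lambda)-\log(1+\lambda')|$.
\end{definition}

The second condition is a version of the integral Lipschitz condition of \cite{GBR}. It holds for heat filters, diffusion wavelets, polynomials in the heat kernel and bounded rational filters.

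For comparison, we recall two earlier results, omitting logarithmic factors. Our proofs use neither.

\begin{theorem}[Informal; Theorem 4 of \cite{CNP}]
For uniform samples, bandlimited signals and a Gaussian kernel graph, the network error is $O(n^{-2/(d+6)})$.
\end{theorem}

\begin{theorem}[Informal; Theorems 2.5 and 2.8 of \cite{CGT}]
The eigenpairs of the rescaled $k$-NN Laplacian converge to those of $\cL$ if $\log n\ll k\ll n$. The error is $O(n^{-1/(d+4)})$ when $k\approx n^{4/(d+4)}$.
\end{theorem}

We now describe our graphs. Let $r_k(x)$ be the distance from $x$ to its $k$th nearest neighbor.

\begin{definition}[Proximity rules]
Fix $k\ge1$, $c_0>0$ and $C_0\ge1$. A \emph{proximity rule} assigns symmetric weights $w(x,y)\in\{0\}\cup[c_0,1]$ to the pairs of every locally finite subset of a Euclidean space with more than $k$ points. We require:
\begin{itemize}
\item[(W1)] \emph{Sparsity.} If $w(x,y)>0$, the open ball with diameter $[x,y]$ contains at most $k$ points.
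\item[(W2)] \emph{Locality.} The weight $w(x,y)$ is unchanged when points at distance more than $C_0(\|x-y\|+r_k(x)+r_k(y))$ from $x$ are added or deleted.
\item[(W3)] \emph{Scale invariance and stability.} Suppose a bijection between two sets multiplies all distances by factors in $[\lambda,\lambda(1+\theta)]$, where $\lambda>0$ and $0\le\theta\le1$, and preserves the signs of all expressions
\[
\|u-v\|-\|u'-v'\|\quad\text{and}\quad\|u-v\|^2-\|u-z\|^2-\|z-v\|^2 .
\]
Then it changes each weight by at most $\theta/c_0$.
\end{itemize}
\end{definition}

Some connectivity is also needed. We use a finite-size criterion in the style of \cite{AP}. For a cube $Q\subset\R^d$ of side $b$, let $jQ$ be the concentric cube of side $jb$.

\begin{definition}[Admissible rules]
The cube $Q$ is \emph{good} for a point set if:
\begin{itemize}
\item[(G1)] every ball of radius $b/(20C_0)$ centered in $12Q$ contains more than $k+2$ points;
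\item[(G2)] some path of diameter at least $b/2$ lies in $3Q$, and all paths of diameter at least $b/2$ that lie in $5Q$ belong to one component $\Gamma_Q$ of the subgraph induced on $9Q$.
\end{itemize}
A proximity rule is \emph{admissible} in dimension $d$ if, for some $b$, the cube is bad for the unit Poisson process on $\R^d$ with probability less than $\gamma_d=(2e\,3^d)^{-2\cdot13^d}$.
\end{definition}

The \emph{relative neighborhood graph} joins $x$ and $y$ when no $z$ has $\max(\|x-z\|,\|y-z\|)<\|x-y\|$. The \emph{Gabriel graph} joins them when the ball in (W1) is empty.

\begin{proposition}\label{prop:ex}
The following rules are admissible.
\begin{itemize}
\item[(a)] The symmetric and mutual $k$-NN graphs, for every fixed $k\ge k_0(d)$. The edges may have unit weights, or self-tuning weights $\eta\big(\|x-y\|/\max(r_k(x),r_k(y))\big)$ with $\eta:[0,1]\to(0,1]$ Lipschitz.
\item[(b)] Every proximity rule whose graph contains the relative neighborhood graph. Examples are that graph itself, the Gabriel graph, and the union of either with the $k$-NN graph for any $k\ge1$.
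\end{itemize}
\end{proposition}

We apply the rule to $\{x_1,\dots,x_n\}\subset\R^D$ and discard edges longer than $1/\log n$. This removes occasional chords across bottlenecks of $\M$, and w.o.p.\ it does nothing in case (a). Let $\Gn$ be the largest component of the result, with vertex set $V$ and $N=|V|$. In case (b), $V$ is w.o.p.\ the whole sample. With $\mathbf A_n$ and $\mathbf D_n$ the weight and degree matrices of $\Gn$, set
\[
\Ln=a^{-1}n^{2/d}(\mathbf D_n-\mathbf A_n),
\]
where $a$ is the constant in the next theorem.

\section{Convergence Rates on Sparse Graphs}

Our main result compares $\Ln$ and $\cL$ at all frequencies at once. All proofs are in the appendices.

\begin{theorem}\label{thm:main}
For every admissible rule there is a constant $a>0$, depending only on the rule and on $d$, such that for every $\delta>0$ the following holds w.o.p.

There is a partition of $\M$ into cells $U_v$, $v\in V$, such that $\mu(U_v)=1/N$ and $U_v$ lies within distance $\e_\delta$ of $v$. Identify graph signals with functions that are constant on the cells, and let $\Pi$ be the operator that averages over the cells. Then
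\begin{equation}\label{eq:main}
\big\|(1+s^2\Ln)^{-1}\Pi-(1+s^2\cL)^{-1}\big\|_{L^p(\mu)\to L^p(\mu)}\le \e_\delta/s
\end{equation}
for all $0<s\le1$ and $1\le p\le\infty$.
\end{theorem}

\begin{corollary}\label{cor:spec}
On this event, the eigenvalues of $\Ln$ and $\cL$ satisfy
\[
|\lambda_j^n-\lambda_j|\le8\e_\delta(1+\lambda_j)^{3/2}\qquad\text{whenever}\qquad \e_\delta(1+\lambda_j)^{1/2}\le\tfrac14 .
\]
For fixed $j$, a unit $j$th eigenvector of $\Ln$ is within $C_j\e_\delta$ of the $\lambda_j$-eigenspace of $\cL$ in $L^2(\mu)$.
\end{corollary}

\begin{theorem}\label{thm:mnn}
Fix an admissible rule and $\delta>0$. W.o.p., the following bounds hold simultaneously for all networks \eqref{eq:net} and all Lipschitz inputs $f$.
\begin{itemize}
\item[(a)] If the filters are non-amplifying and $C_H$-log-Lipschitz, then
\begin{equation}\label{eq:mnn}
\|\mathbf x_L-f_L\|_{L^2(\mu)}\le(1+C_H)\,L\,n^{-1/d+\delta}\Lip(f).
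\end{equation}
\item[(b)] Suppose $\sigma(0)=0$ and $\widehat H_\ell(\lambda)=\sum_{j=0}^JW_{\ell,j}(1+\lambda)^{-j}$, where $J\ge1$ and $\sum_j\|W_{\ell,j}\|_{\ell^\infty\to\ell^\infty}\le1$. Then
\[
\max_{v\in V}|\mathbf x_L(v)-f_L(v)|_\infty\le n^{-1/d+\delta}\big(\Lip(f)+LJ\|f\|_\infty\big).
\]
\end{itemize}
For a deterministic network and input as in (a), the right side of \eqref{eq:mnn} also bounds $\|\mathbf x_L-\Pn f_L\|_{L^2(\Gn)}$ with probability tending to one.
\end{theorem}

We make several observations about these results.
\begin{itemize}
\item The exponent depends on neither $D$ nor the rule. The constant $a$ is the diffusivity of the random walk in a flat model, see \eqref{eq:defa} and \eqref{eq:a}. It is not needed for eigenvectors or for ratios of eigenvalues.
\item The graph has $O(n)$ edges in expectation. Even so, the exponent exceeds the $k$-NN exponent $1/(d+4)$ of \cite{CGT} in every dimension, that of \cite{CNP} for $d<6$, and that of \cite{GLV} for $d<4$. On surfaces the rate is $n^{-1/2+o(1)}$. In high dimensions, dense kernel graphs converge faster.
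\item By Weyl's law, Corollary \ref{cor:spec} covers the first $cn^{1-d\delta}$ eigenvalues. No assumption on multiplicities is made.
\item No signal is assumed to be bandlimited. This matters because $\sigma$ does not preserve that property. Since one event serves all networks, the filters may be trained on the sample.
\item The widths do not appear, and the depth may grow almost as fast as $n^{1/d}$. Here it is the matrix $\widehat H_\ell$ that is normalized, whereas \cite{CNP} normalizes its entries.
\item If the filters are non-amplifying and only $C_H$-Lipschitz, then \eqref{eq:mnn} holds with the exponent $1/(3d)$ in place of $1/d$.
\end{itemize}

The proof runs as follows. Measure lengths in units of the point spacing and let $K_T=(1+T^2(\mathbf D_n-\mathbf A_n))^{-1}$. We view $T^{-2}(1-K_T)$ as the Laplacian of a new, dense graph of bandwidth $T$. On a flat torus, we show that the normalized moments of $K_T$ fluctuate by only $1/T$, adapting the moment argument of Gloria and Otto \cite{GO}. For $T\le\e^{-1/2}$, the graph on $\M$ is locally the flat graph with a density $\e$ of defects, and the moment bounds transfer. A signal of wavelength $t$ is then treated with $T=\sqrt t$. Its residual has size $t^{-1/2}$ in the dual energy norm, but enters the resolvent quadratically. This gives the error $1/t$.

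\section{Optimality of the Rate}

In \cite{CNP}, sharpness is examined numerically for one layer with $\widehat h(\lambda)=e^{-\lambda}$ and $\sigma=|\cdot|$. We report no experiments, since for our unweighted graphs the exponent of this network can be determined exactly.

\begin{theorem}\label{thm:low}
Consider an admissible rule with weights in $\{0,1\}$ and a smooth nonconstant function $u$. For every $\theta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\theta$, every graph signal $\mathbf x$ satisfies
\[
\|\mathbf x-\Pn u\|_{L^2(\Gn)}\ge c\,n^{-1/d}-c^{-1}n^{-2/d}\|\Ln\mathbf x\|_{L^2(\Gn)} .
\]
\end{theorem}

For a positive nonconstant input, the network above has $\mathbf x_1=e^{-\Ln}\Pn f$, so $\|\Ln\mathbf x_1\|\le\|f\|_\infty$. Its limit $e^{-\cL}f$ is smooth and nonconstant. The error therefore lies between $cn^{-1/d}$ and $n^{-1/d+\delta}$, on every manifold and for every density. The lower bound also applies to each fixed nonconstant eigenvector, and it holds with any other positive constant in place of $a$.

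\section{Conclusions and Future Work}

Manifold neural networks do not need graphs of growing degree. Every admissible rule gives the same continuum network, at a rate whose exponent is optimal for unweighted rules.

Several questions remain. We have not removed the factor $n^\delta$. Our $k_0(d)$ is not optimized, and we do not know whether the plain $k$-NN rule is admissible for every $k$ at which it percolates \cite{HM}. The lower bound concerns signals on the vertices, so eigenvalues and pooled outputs may converge faster. Finally, we do not treat noisy samples or weights that can be arbitrarily small.

\appendices

\section{Geometry of the Graph}

Let $X$ be $\M$ with its metric multiplied by $\e^{-2}\rho^{2/d}$. Then $X$ has volume $n$, the sample is uniform on $X$, and the Laplace--Beltrami operator of $X$ is $\Delta=\e^2\cL$. Unless stated otherwise, distances, balls and gradients refer to $X$. Our flat model $\T$ is obtained in the same way from the product of $d$ circles of length one in $\R^{2d}$, with $\rho=1$ and a Poisson$(n)$ number of points. The law of its graph is invariant under translations and signed permutations of the coordinates.

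Put $\Lambda=(\log n)^3$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le(\log n)^CB$. We write $A\prec B$ or $A=O_\prec(B)$ if, for every $\delta>0$, $|A|\le n^\delta B$ w.o.p., uniformly in deterministic parameters. Such bounds may be used simultaneously for polynomially many parameters. A quantity is \emph{negligible} if it is $\prec n^{-A}$ for every $A$. The variables whose expectations we take have polynomially bounded moments, so exceptional events contribute negligibly. On those events, any convention that respects the symmetries may be used, for instance when the largest component is not unique.

The curvature of $X$ is $O(\e^2)$. In normal coordinates on a ball of radius $\tilde O(\e^{-1/2})$, the metric tensor and the volume density therefore equal their Euclidean values up to $\tilde O(\e)$. Over distances $\tilde O(1)$, the density $\rho$ varies by $\tilde O(\e)$, and chords and arcs agree up to a factor $1+\tilde O(\e^2)$. Hence the ambient and coordinate distances satisfy
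\begin{equation}\label{eq:chart}
\|x-y\|=c(x_0)\,|x-y|\,(1+\tilde O(\e)),\qquad x,y\in B(x_0,\Lambda^2).
\end{equation}

Consider two distinct pairs of points, or a triple, of total diameter at most $\Lambda^2$. Call it a \emph{near tie} if the corresponding expression in (W3), computed in coordinates, is at most $\e(\log n)^C$ in absolute value. We take $C$ so large that, by \eqref{eq:chart}, the other expressions have the same sign for both distances. For a Poisson process, a given unit cube meets a near tie with probability $\tilde O(\e)$. Indeed, once the other points are fixed, one point is confined to a spherical shell of volume $\tilde O(\e)$. For a triple this is the point $z$, and we use $d\ge2$.

\begin{lemma}\label{lem:reg}
W.o.p., on $X$ and on $\T$, the configuration is \emph{regular}, meaning that:
\begin{itemize}
\item[(R1)] unit balls contain at most $\Lambda$ points, balls of radius $\log n$ contain more than $k+2$ points, and edges have length at most $\Lambda$;
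\item[(R2)] every ball of radius $\Lambda$ meets $V$, and every other component has diameter at most $\Lambda$;
\item[(R3)] any two vertices of $V$ are joined by a path within distance $C\Lambda$ of a minimizing geodesic between them.
\end{itemize}
\end{lemma}

\begin{proof}
The i.i.d.\ sample is a Poisson sample conditioned on an event of probability at least $cn^{-1/2}$, so we may assume it is Poisson. The point counts follow from Poisson tail bounds. A retained edge is short on the scale of $\M$, so the ball in (W1) contains a ball of $X$ whose radius is a quarter of the length of the edge. This proves (R1).

Tile a normal chart of radius $\Lambda^2$ by cubes of side $b$ and define goodness in these coordinates. Declare $Q$ good if $13Q$ is not inside the chart; such cubes play no role below. Under (G1), condition (W1) forces edges whose segments meet $9Q$ to have length at most $b/(5C_0)$. By (W2), goodness is therefore determined by the points in $13Q$. By (W3) and the bound on near ties, a cube is bad with probability less than $\gamma_d$ for large $n$. From (G2) we get two facts:
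\begin{itemize}
\item[(i)] if two good cubes $Q,Q'$ touch, then $\Gamma_Q$ meets $\Gamma_{Q'}$;
\item[(ii)] a path whose segments meet a good cube $Q$, and which leaves $5Q$, has a vertex in $\Gamma_Q$.
\end{itemize}

A \emph{chain} is a sequence of distinct cubes in which consecutive cubes touch. Sets of cubes are called connected if they are connected by chains. Let $m=\lceil\log^2n\rceil$. At most $3^{dm}$ chains of $m$ cubes start at a given cube, and any $m/2$ cubes include $m/(2\cdot13^d)$ independent ones. By the choice of $\gamma_d$, w.o.p.
\begin{equation}\label{eq:peierls}
\text{every chain of $m$ cubes contains more than $m/2$ good cubes.}
\end{equation}
In particular, bad clusters have diameter less than $m$, counted in cubes. On $\T$, the same argument gives \eqref{eq:peierls} in flat charts of radius $1/(4\e)$.

For a finite connected set $A$ of cubes, let $\widehat A$ consist of the cubes that cannot be joined to infinity by face-to-face steps avoiding $A$. Let $\partial A$ consist of the cubes outside $\widehat A$ that touch $\widehat A$. These cubes touch $A$, and $\partial A$ is connected by Kesten's lemma (\cite[Lemma 2.23]{Kes}, see also \cite{Tim}). If $A$ is a bad cluster, then $\partial A$ is good. Call a cube \emph{free} if it lies in $\widehat A$ for no bad cluster $A$.

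If $\widehat A$ is maximal under inclusion, then $\partial A$ is free. To see this, suppose $Q\in\partial A\cap\widehat{A'}$. A chain from $Q$ through the bad set $A$ cannot leave $\widehat{A'}$, since $\partial A'$ is good. Hence $\widehat A\subsetneq\widehat{A'}$, a contradiction. It follows that every chain of diameter more than $m$ contains a free cube. Moreover, a chain between two free cubes can be rerouted along the sets $\partial A$ through free cubes only, moving by at most $m+1$ cubes.

By (ii), a vertex near the center of the chart whose component has diameter more than $\Lambda$ is joined, within distance $2\Lambda$, to $\Gamma_Q$ for a free $Q$. By (i), two such vertices at distance at most $10\Lambda$ are joined within distance $C\Lambda$. Also by (i), every ball of radius $\Lambda$ contains such a vertex. Use charts centered on a unit net and concatenate along geodesics. This shows that there is exactly one component of diameter more than $\Lambda$, that it is the largest, and that (R2) and (R3) hold.
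\end{proof}

We say that two regular graphs \emph{agree off $\cY$ up to $\theta$} if, at distance more than $\Lambda^2$ from $\cY$, their largest components have the same vertices and edges and their weights differ by at most $\theta$. Our sets $\cY$ always have $\tilde O(1)$ points in each unit ball. By (R2), membership of $x$ in $V$ is determined by the graph in $B(x,3\Lambda)$. So by (W2), two regular configurations that differ only within bounded distance of $\cY$ agree off $\cY$ up to $0$.

\begin{lemma}\label{lem:couple}
Use normal coordinates to identify a ball $B\subset X$ of radius $\tilde O(\e^{-1/2})$ with a ball of $\T$. The two samples can be coupled so that w.o.p.\ their graphs agree, in the half ball, off a set $\cY$ up to $\tilde O(\e)$, where
\begin{equation}\label{eq:defects}
\#(\cY\cap B(y,R))\prec1+\e R^d\qquad\text{simultaneously for all $y$ and $R\ge1$.}
\end{equation}
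The same holds with $X$ replaced by the torus of volume $n'\in[n,2n]$.
\end{lemma}

\begin{proof}
The i.i.d.\ sample differs from a Poisson sample by $O_\prec(n^{1/2})$ uniform points, and $n^{-1/2}\le\e$. In coordinates, the two Poisson intensities differ by $\tilde O(\e)$. Hence there is a coupling whose unmatched points satisfy \eqref{eq:defects}. Let $\cY$ consist of these points and the points in near ties. The events that unit cubes meet a near tie are independent at distance more than $3\Lambda^2$. Splitting the cubes into $\tilde O(1)$ independent classes and applying Chernoff's bound gives \eqref{eq:defects}. At distance more than $C\Lambda$ from $\cY$, (W2), (W3) and \eqref{eq:chart} show that the weights differ by $\tilde O(\e)<c_0$, so the edges coincide.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
The named examples satisfy (W1)--(W3) with $C_0=1$ by inspection.

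(a) Let $b=J(ck)^{1/d}$ and split $13Q$ into subcubes of volume $ck$. Here $c$ is small and the integer $J$ is large, both depending only on $d$. As $k\to\infty$, with probability tending to one every subcube contains between $ck/2$ and $2ck$ points. Then (G1) holds. Points in touching subcubes of $9Q$ are mutual $k$-nearest neighbors, so (G2) holds too.

(b) Let $b\to\infty$ and $r=\log b$. With probability tending to one, every ball of radius $r$ centered in $12Q$ contains more than $k+2$ points. We use descending chains, as in \cite{HM}. Consider self-avoiding sequences that start in $13Q$ and make $j$ steps of decreasing lengths, all at most $3r$. Their expected number is at most $(13b)^d(Cr^d)^j/j!$, which tends to zero for $j=\lceil r^{d+1}\rceil$.

If $xy$ is not a relative neighborhood edge, replace it by two shorter pairs $xz$ and $zy$, and repeat. Follow one branch of this recursion and link each new point to the other endpoint of the pair in which it first appears. This shows that every point produced is reached from $x$ or $y$ by a self-avoiding sequence with decreasing steps. So if $x,y\in7Q$ and $|x-y|\le3r$, the recursion stays within distance $3r(j+1)=o(b)$ of $x$ and terminates in a path. Concatenating such paths gives (G2).

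Finally, the relative neighborhood graph of the sample contains a minimum spanning tree. By (R1), none of its edges is discarded, so $V$ is the whole sample.
\end{proof}

\section{Green Function Estimates}

Assume the configuration is regular. Let $\sL=\mathbf D_n-\mathbf A_n$, let $\langle\cdot,\cdot\rangle_V$ be the counting inner product, and put
\[
\cE(u,v)=\langle u,\sL v\rangle_V=\sum_ew_e\nabla u(e)\nabla v(e),\qquad \cE(u)=\cE(u,u),
\]
where $\nabla u(e)$ is the difference of $u$ along $e$. Until Appendix \ref{app:main}, a function on $V$ is extended by $u(y)=u(y^*)$, where $y^*$ is the nearest vertex of $V$. Set
\[
\sD u(y)^2=\sum_{e\subset B(y,2\Lambda^2)}|\nabla u(e)|^2,\qquad Iu=\sum_z u(z)\eta_z ,
\]
where $(\eta_z)$ is a Lipschitz partition of unity on a unit net. By (R1)--(R3),
\begin{equation}\label{eq:interp}
|\nabla Iu(y)|+|Iu(y)-u(x)|\lesssim\sD u(y)\quad\text{if }\dist(x,y)\le\Lambda,\qquad \int(\sD u)^2\lesssim\cE(u).
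\end{equation}
Also $\|Iu\|_{L^p}\lesssim\|u\|_{\ell^p}$. The Nash inequality on $X$, applied to $Iu$, therefore gives
\begin{equation}\label{eq:nash}
\|u\|_{\ell^2}^2\lesssim R^2\cE(u)+R^{-d}\|u\|_{\ell^1}^2,\qquad1\le R\le1/\e .
\end{equation}

Let $p_t$ be the kernel of $e^{-t\sL}$, and let $A=\tilde O(1)$ be large enough. Since $\frac{d}{dt}\|p_t(x,\cdot)\|_{\ell^2}^2=-2\cE(p_t(x,\cdot))$, inequality \eqref{eq:nash} gives $p_{2t}(x,x)\le e^{-2t/(AR^2)}+AR^{-d}$. Differentiating $\|e^{\alpha\dist(x,\cdot)}p_t(x,\cdot)\|_{\ell^2}^2$ gives $p_t(x,y)\le e^{-\alpha\dist(x,y)+A\alpha^2t}$ for $\alpha\le1/\Lambda$. Optimizing, we find $\Lambda_1=\tilde O(1)$, with $\Lambda_1\ge\Lambda^3$, such that
\begin{equation}\label{eq:heat}
p_t(x,y)\lesssim(1+t)^{-d/2}\ \text{ for }t\le C\e^{-2},\qquad p_t(x,y)\text{ is negligible if }\dist(x,y)\ge\Lambda_1(1+\sqrt t).
\end{equation}

From now on $1\le T\le\e^{-1/2}$ and $K=K_T=(1+T^2\sL)^{-1}$. This is a symmetric Markov kernel. Let $G_x=T^2K(x^*,\cdot)=\int_0^\infty e^{-t/T^2}p_t(x^*,\cdot)\,dt$. After enlarging $\Lambda_1$, \eqref{eq:heat} shows that $K$ is negligible beyond distance $\Lambda_1T$ and that
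\begin{equation}\label{eq:green}
G_x(y)\lesssim(1+\dist(x,y))^{2-d},\qquad |Kg-g|\lesssim T\Lip(g).
\end{equation}
The influence of a defect at $y$ on the point $x$ will be measured by
\[
\Theta_x(y)=\sD G_x(y)+T^{-1}\max_{B(y,2\Lambda^2)}G_x+\mathbf 1\{\dist(x,y)\le2\Lambda^2\}.
\]
For dyadic $R\ge1$, let $\cY_R=\{y\in\cY:R\le1+\dist(x,y)<2R\}$.

\begin{lemma}\label{lem:green}
We have $\sum_{\cY_R}\Theta_x^2\lesssim R^{2-d}$, and the sum is negligible for $R\ge C\Lambda_1T$. On $\T$ there is $q_0>1$, independent of $n$, such that w.o.p.
\begin{equation}\label{eq:meyers}
\Big(\sum_{\cY_R}\Theta_x^{2q}\Big)^{1/q}\lesssim R^{-d(1-1/q)},\qquad1<q\le q_0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_x$. Testing $(T^{-2}+\sL)G=\mathbf 1_{x^*}$ with $G\wedge\lambda$ gives $\cE(G\wedge\lambda)+T^{-2}\|G\wedge\lambda\|_{\ell^2}^2\le\lambda$. Take $\lambda=\tilde O(R^{2-d})$ from \eqref{eq:green}, so that $G\le\lambda$ near $\cY_R$. This proves the first claim. For $d\ge3$ it implies \eqref{eq:meyers} with $q_0=3/2$.

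Now let $d=2$. We need a Meyers estimate, and in this proof the constants $C$ contain no logarithms. Tile the chart by squares $S$ of side $l$, a large power of $\Lambda$. W.o.p.,
\begin{equation}\label{eq:edges}
\sum_{e:\ \text{midpoint in }S}(1+|e|^2)\le C|S|\qquad\text{for every }S.
\end{equation}
Indeed, by (W1) the sum is dominated by the sum over pairs $x',y'$ with $|x'-y'|\le\Lambda$ and at most $k$ points within distance $|x'-y'|/3$ of their midpoint. The contributions of unit squares have bounded mean by the Mecke formula. They are independent at distance more than $3\Lambda$, and w.o.p.\ they are unchanged by truncation at a level $\tilde O(1)$. Hoeffding's inequality on independent classes gives \eqref{eq:edges}.

Let $r\ge10l$ and suppose that $\sL u=0$ on $V\cap B(z,Cr)$. We claim that
\begin{equation}\label{eq:osc}
\Big(\sum_{e\subset B(z,2r)}|\nabla u|^2\Big)^{1/2}\le C\osc_{V\cap B(z,4r)}u\le\frac Cr\sum_{e\subset B(z,Cr)}|\nabla u| .
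\end{equation}
For the first inequality, take a cutoff $\eta$ between $B(z,2r)$ and $B(z,3r)$ and subtract a constant from $u$. Then use \eqref{eq:edges} and the identity $\cE(\eta u)=\sum_{e=x'y'}w_eu(x')u(y')|\nabla\eta(e)|^2$.

For the second, fix a square block of cubes containing $B(z,4r)$. Let $A_j$ consist of the cubes reachable from the block by a chain with at most $j$ good cubes outside it. By \eqref{eq:peierls}, $A_j\subset B(z,Cr/2)$ for $j\le r$. The sets $\partial A_j\subset A_{j+1}\setminus A_j$ are disjoint, good and connected. By (i) and (ii), $\Gamma_j=\bigcup_{Q\in\partial A_j}\Gamma_Q$ is a connected subgraph that meets every path from $B(z,4r)$ to the complement of $B(z,Cr)$. The maximum principle bounds the oscillation by $\sum_{e\in\Gamma_j}|\nabla u|$. Each edge lies in at most $C$ of the $\Gamma_j$, so averaging over $j\le r$ proves \eqref{eq:osc}.

We may assume $l\ll R\lesssim T$. Let $B$ be a ball of radius $R/10$ centered at distance at least $R/2$ from $x$. If $B(z,Cr)\subset B$, write $G=u+u'$, where $u'$ vanishes outside $B(z,Cr)$ and $\sL u'=-T^{-2}G$ inside. By \eqref{eq:nash}, $\|u'\|_{\ell^2}\lesssim r\cE(u')^{1/2}$. Since $G\lesssim1$, this gives $\cE(u')^{1/2}\lesssim r^2/T^2\lesssim r/R$.

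Let $F$ equal $(|S|^{-1}\sum|\nabla G(e)|^2)^{1/2}$ on each square $S$, the sum being over edges with midpoint in $S$. By \eqref{eq:edges} and \eqref{eq:osc}, after adding a constant $\tilde O(1/R)$ to $F$ we have
\[
\Big(\fint_{B(z,r)}F^2\Big)^{1/2}\le C\fint_{B(z,Cr)}F\qquad\text{whenever }B(z,Cr)\subset B .
\]
For $r<10l$ this holds because $F$ is constant on squares. Gehring's lemma \cite[Ch.~V]{Gia} states that such an inequality implies $(\fint_{B/2}F^{2q_0})^{1/q_0}\le C\fint_BF^2$, with $q_0>1$ depending only on its constants. The right side is $\tilde O(R^{-2})$ by the first claim. Covering the annulus by such balls gives $\sum_{\cY_R}(\sD G)^{2q}\lesssim R^{2-2q}$. The remaining term of $\Theta_x$ contributes $\tilde O(R^2T^{-2q})\lesssim R^{2-2q}$.
\end{proof}

\section{Fluctuations of the Resolvent}

Suppose two regular graphs agree off $\cY$ up to $\theta$, and mark the second by primes. Let $u=Kf$ and $u'=K'g$. Testing the equation for each function with the other gives
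\begin{equation}\label{eq:ident}
\langle f,K'g-Kg\rangle_V=T^2(\cE-\cE')(u,u')+\langle u,u'-g\rangle_V-\langle u,u'-g\rangle_{V'} .
\end{equation}
Take $f=\mathbf 1_{x^*}$ and $\Lip(g)\le1$. We have $|u'-g|\lesssim T$, and Lemma \ref{lem:green} gives $\sum_e|\nabla G_x|\lesssim T$. Therefore
\begin{equation}\label{eq:pert}
|K'g(x)-Kg(x)|\lesssim\sum_{y\in\cY}\Theta_x(y)\big(1+\sD u'(y)\big)+\theta T\sup\sD u' .
\end{equation}
The indicator in $\Theta_x$ accounts for a change of the vertex nearest to $x$.

We also use these formulas under the coupling of Lemma \ref{lem:couple}. There we take $B$ of radius $\Lambda_1^2\e^{-1/2}$ and $f$ supported within distance $C\Lambda_1T$ of its center. Then $u$ is negligible outside $B/3$. Truncating both test functions shows that \eqref{eq:ident} and \eqref{eq:pert} hold up to negligible errors.

We need the moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM}. If $Z$ is a function of independent variables and $Z^{(i)}$ is obtained by resampling the $i$th, then
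\begin{equation}\label{eq:ES}
\E|Z-\E Z|^{2p}\le C_p\,\E\Big(\sum_i(Z-Z^{(i)})^2\Big)^p .
\end{equation}
On $\T$, translation invariance gives $\bar g(x):=\E Kg(x)=\int g(x+\xi)\,\kappa_T(d\xi)$. Here $\kappa_T$ is a probability measure that is invariant under signed permutations.

\begin{lemma}\label{lem:fluct}
Let $g$ be deterministic and $1$-Lipschitz. On $\T$ we have $\sup|Kg-\bar g|\prec1$. On $X$, in normal coordinates at any fixed point $z$,
\begin{equation}\label{eq:local}
Kg(x)=\int_{|\xi|\le2\Lambda_1T} g(x+\xi)\,\kappa_T(d\xi)+O_\prec(1),\qquad x\in V\cap B(z,3\Lambda^2).
\end{equation}
On both spaces, $\sup\sD Kg\prec1$.
\end{lemma}

\begin{proof}
On $\T$, put $v=Kg$ and $\psi=v-\bar g$. The function $\bar g$ is $1$-Lipschitz and $|g-\bar g|\lesssim T$. Fix an integer $p$ with $q=p/(p-1)\le q_0$.

First we bound gradients by a lower moment of $\psi$. On $V$,
\[
(T^{-2}+\sL)\psi=T^{-2}(g-\bar g)-\sL\bar g .
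\]
For an edge $e=xy$, write $\nabla(\psi^{2p-1})=\beta_e\nabla\psi$. Then $\beta_e$ is comparable to $\psi(x)^{2p-2}+\psi(y)^{2p-2}$, and so $\beta_e\ge c|\nabla\psi|^{2p-2}$. Testing with $\psi^{2p-1}$ and using Young's inequality gives
\[
\sum_ew_e\beta_e|\nabla\psi|^2\le T^{-2}\sum_V(g-\bar g)^2\psi^{2p-2}+\sum_ew_e\beta_e|\nabla\bar g|^2\lesssim\sum_V\psi^{2p-2}.
\]
Hence
\begin{equation}\label{eq:cacc}
\sum_e|\nabla v|^{2p}\lesssim\sum_V(1+\psi^{2p-2}).
\end{equation}

Next we bound $\psi$ by gradients. Split $\T$ into cubes of side between $1$ and $2$, with centers $\cY$. Let $v^{(y)}$ be obtained by resampling the cube at $y$. By \eqref{eq:pert}, H\"older's inequality and \eqref{eq:meyers}, w.o.p.
\[
\sum_y\big(v(x)-v^{(y)}(x)\big)^2\lesssim\sum_R\Big(R^{-d}\sum_{y\in\cY_R}\big(1+\sD v^{(y)}(y)\big)^{2p}\Big)^{1/p}.
\]
There are $O(\log n)$ values of $R$, and $v^{(y)}$ has the law of $v$. Apply \eqref{eq:ES} and integrate over $x$ to get
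\[
\E\int\psi^{2p}\lesssim\sum_y\E(1+\sD v(y))^{2p}\lesssim n+\E\sum_e|\nabla v|^{2p}.
\]
Comparing each vertex with the points of its unit ball gives $\sum_V\psi^{2p}\lesssim\int\big(\psi^{2p}+(1+\sD v)^{2p}\big)$. Together with \eqref{eq:cacc}, this shows that the finite number $Y=n^{-1}\E\sum_V\psi^{2p}$ satisfies $Y\lesssim1+Y^{1-1/p}$. So $Y\lesssim1$. Since $p$ is arbitrarily large, Markov's inequality gives $\sup|\psi|\prec1$, and then $\sup\sD v\prec1$.

On $X$, subtract $g(z)$, cut off, and transplant $g$ to $\T$. Use \eqref{eq:pert} with $\T$ as the primed graph. By Cauchy--Schwarz, Lemma \ref{lem:green} and \eqref{eq:defects}, the two values differ by
\[
O_\prec\Big(\sum_{R\le C\Lambda_1T}R^{1-d/2}(1+\e R^d)^{1/2}+\e T\Big)=O_\prec(1+\e^{1/2}T)=O_\prec(1).
\]
This proves \eqref{eq:local}. The integral there is Lipschitz in $x$, so letting $z$ run over a unit net bounds $\sD Kg$.
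\end{proof}

\section{Moments of the Resolvent Kernel}

For $x\in V$, define the tensors
\[
m_j(x)=\sum_{y\in V\cap B(x,\Lambda_1T)}K_T(x,y)\,\big(T^{-1}\exp_x^{-1}y\big)^{\otimes j}.
\]
On $\T$, symmetry allows us to define $\pi_n$ and $a_{T,n}$ by
\begin{equation}\label{eq:defa}
\E|V|=n\pi_n,\qquad \E\sum_{x\in V}m_2(x)=2n\pi_na_{T,n}\,\mathrm{Id}.
\end{equation}
By (R2), $1/\pi_n\lesssim1$. Put $\bar m_0=1$, $\bar m_1=\bar m_3=0$ and $\bar m_2=2a_{T,n}\mathrm{Id}$. Apply Lemma \ref{lem:fluct} to cutoffs of the functions $(y/T)^{\otimes j}$, in charts centered on a unit net. It shows that $m_j(x)$ is within $O_\prec(1/T)$ of the $j$th moment of $\xi/T$ under $\kappa_T$. The odd moments vanish, and averaging over the vertices of $\T$ identifies the second. Hence, on both spaces,
\begin{equation}\label{eq:ptw}
\max_{x\in V}|m_j(x)-\bar m_j|\prec1/T,\qquad j\le3 .
\end{equation}

Averages are more accurate. A \emph{bump at scale $R$} is a deterministic function or tensor field that is supported in a ball of radius $CR$, bounded by $C$, and $C/R$-Lipschitz.

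\begin{lemma}\label{lem:avg}
If $j\le2$ and $\eta$ is a bump on $X$ at scale $R\in[T,1/\e]$, then
\begin{equation}\label{eq:avg}
\sum_{x\in V}\langle\eta,m_j\rangle(x)=\pi_n\int\langle\eta,\bar m_j\rangle+O_\prec\big(R^dT^{-2}+R^{d/2}\big).
\end{equation}
There are constants $\pi_\infty>0$ and $a\ge0$, depending only on the rule and $d$, such that
\begin{equation}\label{eq:a}
|\pi_n-\pi_\infty|\prec\e,\qquad |a_{T,n}-a|\prec T^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Split $\eta$ into $O((R/T)^d)$ bumps at scale $T$. In normal coordinates at the center $z$ of one of them, $\exp_x^{-1}y=y-x+\tilde O(\e T)$ for the relevant $x$ and $y$. Expand the powers of $y-x$. Up to $\tilde O(\e T^d)$, the contribution of this bump is a sum of $O(1)$ terms $\langle f,Kg\rangle_V$. Here $f$ and $g$ are deterministic, supported in $B(z,C\Lambda_1T)$, bounded by $\tilde O(1)$ and $\tilde O(1/T)$-Lipschitz. By Lemma \ref{lem:fluct}, both gradients in \eqref{eq:ident} are $O_\prec(1/T)$. So, up to a negligible error,
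\begin{equation}\label{eq:bil}
|\langle f,K'g\rangle_{V'}-\langle f,Kg\rangle_V|\prec\#\big(\cY\cap B(z,C'\Lambda_1T)\big)+\theta T^d .
\end{equation}
Under the coupling with $\T$, the right side is $O_\prec(1+\e T^d)=O_\prec(T^{d-2})$. On $\T$, the expectation is given by stationarity and \eqref{eq:defa}. Thus the sum $Z$ of all these terms has mean $\pi_n\int\langle\eta,\bar m_j\rangle+O_\prec(R^dT^{-2})$.

Now resample one point $x_i$. By \eqref{eq:bil}, $Z$ changes by $O_\prec(1)$. The change is negligible unless the old or the new point is within $C\Lambda_1R$ of the support of $\eta$, which happens for $O_\prec(R^d)$ indices. So \eqref{eq:ES} gives $Z-\E Z\prec R^{d/2}$, proving \eqref{eq:avg}.

The same comparison of means, applied to the torus of volume $n'\in[n,2n]$, gives
\[
|\pi_n-\pi_{n'}|+|a_{T,n}-a_{T,n'}|\prec T^{-2}.
\]
To vary $T$, let $T\le T'\le2T$ and $\vartheta=T^2/T'^2$. The resolvent identity reads $K_{T'}=\vartheta K_T+(1-\vartheta)K_{T'}K_T$. On $\T$, put $M_T=\sum_{x,y}K_T(x,y)|y-x|^2$ and $b_T=Tm_1$. Taking second moments in the identity and using the symmetry of the kernels gives, up to negligible errors,
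\[
M_{T'}=\vartheta M_T+(1-\vartheta)\Big(M_T+M_{T'}-2\sum_Vb_T\cdot b_{T'}\Big).
\]
By \eqref{eq:ptw}, $b_T,b_{T'}\prec1$. Hence $M_{T'}/T'^2-M_T/T^2\prec nT^{-2}$, that is, $|a_{T',n}-a_{T,n}|\prec T^{-2}$.

Taking $T=\e^{-1/2}$ and summing over dyadic values of $n$ shows that $\pi_n$ and $a_{\e^{-1/2},n}$ converge with error $O_\prec(\e)$. Summing over dyadic values of $T$ gives \eqref{eq:a}. Since $1/\pi_n\lesssim1$, the limit $\pi_\infty$ is positive.
\end{proof}

By \eqref{eq:a}, we may redefine $\bar m_2=2a\,\mathrm{Id}$ in \eqref{eq:ptw} and \eqref{eq:avg}. Write $F^\sharp(y)=\sup_{B(y,10)}|F|$.

\begin{lemma}\label{lem:disc}
Let $t=T^2$ and $j\in\{1,2\}$. Simultaneously for all Lipschitz tensor fields $F$,
\begin{equation}\label{eq:disc}
\sum_{x\in V}\langle F,m_j-\bar m_j\rangle(x)\prec\int\big((\nabla F)^\sharp+t^{-1}|F|\big).
\end{equation}
Moreover, $N/n=\pi_\infty+O_\prec(\e)$, and $X$ has a partition into cells $U_x\subset B(x,r_*)$, $x\in V$, of volume $n/N$, where $r_*\prec1$.
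\end{lemma}

\begin{proof}
Let $\nu$ be a random signed measure with total variation $O_\prec(1)$ on unit balls. Suppose $\nu(\eta)\prec R^{d-1}$ for each scalar bump at a scale $R\in[1,t]$. We claim that $\nu(F)$ satisfies the bound in \eqref{eq:disc} for all scalar $F$.

For dyadic $R\le t$, take a partition of unity by bumps $\eta_{R,z}$ on an $R$-net and let $F_R=\sum_z\eta_{R,z}\fint_{B(z,R)}F$. Then
\[
F_R-F_{2R}=\sum_{z,z'}\eta_{R,z}\,\eta_{2R,z'}\Big(\fint_{B(z,R)}F-\fint_{B(z',2R)}F\Big).
\]
By the Poincar\'e inequality, each relevant bracket is at most $CR^{1-d}\int_{B(z,CR)}|\nabla F|$. So $\nu(F_R-F_{2R})\prec\int|\nabla F|$. At the smallest scale, $\nu(F-F_1)\prec\int(\nabla F)^\sharp$. At the largest, $\nu(F_R)\prec t^{-1}\int|F|$. Only polynomially many bumps were used, which proves the claim.

Expand a tensor field in a finite spanning family of smooth fields $\omega$ on $\M$, scaled so that $|\omega|\le C$ and $|\nabla\omega|\le C\e$ on $X$. The coefficients have gradients at most $C(|\nabla F|+\e|F|)$. Apply the claim to $\nu=\sum_V\langle\omega,m_j-\bar m_j\rangle\delta_x$. Its hypothesis follows from \eqref{eq:ptw} for $R\le T$. For $T<R\le t$ it follows from \eqref{eq:avg}, used with the indices $j$ and $0$. This proves \eqref{eq:disc}.

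Next use \eqref{eq:avg} with $j=0$ and $T=\sqrt R$. It gives the estimate for $N/n$, and it shows that $\nu=(n/N)\sum_V\delta_x-\vol$ satisfies the hypothesis with $t=1/\e$. Since $\nu(X)=0$, we may subtract the mean of $F$ and use the Poincar\'e inequality. Thus $|\nu(F)|\le\beta\int(\nabla F)^\sharp$, where $10\le\beta\prec1$.

We pass from this bound to a transport plan, in the spirit of \cite{ST}. Let $A\subset V$ be nonempty, let $A^r$ be its $r$-neighborhood, and put
\[
r=3\beta\log^2n,\qquad F=\big(1-e^{(\dist(\cdot,A)-r)/(3\beta)}\big)_+ .
\]
Then $F+\beta(\nabla F)^\sharp\le\mathbf 1_{A^{r+10}}$, so $(1-e^{-\log^2n})(n/N)|A|\le\vol(A^{r+10})$. Either $A^{r+14}=X$, or $A^{r+14}$ contains a unit ball disjoint from $A^{r+10}$. In both cases $(n/N)|A|\le\vol(A^{r+14})$. The measure form of Hall's marriage theorem gives the partition, with $r_*=r+14$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

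We now extend functions on $V$ as constants on the cells $U_x$. Norms and inner products are those of $L^2(X)$, and $\cE(\varphi)=\langle\varphi,\sL\varphi\rangle$. This changes the earlier normalization by the factor $n/N$, which is w.o.p.\ bounded. Write $P=\Pn$. By \eqref{eq:interp} and $r_*\prec1$,
\begin{equation}\label{eq:I}
\|\varphi-I\varphi\|+\|\varphi-PI\varphi\|+\|(\nabla I\varphi)^\sharp\|\prec\cE(\varphi)^{1/2},\qquad\|(I\varphi)^\sharp\|\prec\|\varphi\| .
\end{equation}
All estimates below follow deterministically from the preceding ones at dyadic values of $t$. They therefore hold simultaneously for all the functions involved.

\emph{Step 1: Bandlimited functions.} Fix a dyadic $t\in[1,1/\e]$ and let $T=\sqrt t$. Let $\mathcal B_t$ be the spectral subspace of $\Delta$ for $[0,t^{-2}]$. For $u\in\mathcal B_t$, let $u_j(x)$ be the supremum of $|\nabla^ju|$ over $B(x,\Lambda_1T+r_*)$. Elliptic regularity and Sobolev embedding on balls of radius $t$ give
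\begin{equation}\label{eq:bern}
\|u_j\|+\|Pu_j\|\prec t^{1-j}\|\nabla u\|,\qquad j=1,2,3.
\end{equation}
In particular, $\|Pu-u\|+\cE(Pu)^{1/2}\prec\|\nabla u\|$. Put $\tilde u=K_TPu$, so that $\sL\tilde u=T^{-2}(1-K_T)Pu$. We claim that, for $u,v\in\mathcal B_t$ and every graph signal $\varphi$,
\begin{align}
\|\tilde u-u\|+t\|\sL\tilde u\|&\prec\|\nabla u\|,\label{eq:C}\\
\langle Pv,\sL\tilde u-a\Delta u\rangle&\prec t^{-1}\|\nabla u\|\,\|\nabla v\|,\label{eq:A}\\
\langle\varphi,\sL\tilde u-a\Delta u\rangle&\prec t^{-1/2}\|\nabla u\|\,\cE(\varphi)^{1/2}.\label{eq:B}
\end{align}

Taylor's formula and \eqref{eq:ptw} give, at each vertex,
\begin{equation}\label{eq:taylor}
\sL\tilde u=-T^{-1}\langle du,m_1\rangle+a\Delta u+O_\prec(T^{-1}u_2+Tu_3).
\end{equation}
Since $m_1\prec1/T$ and $Pu-\tilde u=t\sL\tilde u$, this proves \eqref{eq:C}.

For \eqref{eq:A}, the symmetry of $K_T$ gives
\[
\langle Pv,\sL\tilde u\rangle=\frac n{2NT^2}\sum_{x,y}K_T(x,y)\,(u(y)-u(x))(v(y)-v(x)).
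\]
Expand both differences at $x$, and measure errors relative to $\|\nabla u\|\|\nabla v\|$. By \eqref{eq:bern}, the terms of order at least four contribute $O_\prec(T^2/t^2)=O_\prec(1/t)$. The cubic terms contain the factor $Tm_3\prec1$ and contribute $O_\prec(1/t)$. The quadratic term is $\frac n{2N}\sum_V\langle du\otimes dv,m_2\rangle$. By \eqref{eq:disc} we may replace $m_2$ by $2a\,\mathrm{Id}$, and by the partition we may replace the sum by an integral. Each replacement costs $O_\prec(1/t)$, and the result is $a\langle v,\Delta u\rangle$. Replacing $v$ by $Pv$ costs $O_\prec(1/t)$ as well.

For \eqref{eq:B}, pair \eqref{eq:taylor} with $\varphi$. The remainder and $P\Delta u-\Delta u$ have norm $O_\prec(t^{-3/2}\|\nabla u\|)$. In the first term, replace $\varphi$ by $I\varphi$ and apply \eqref{eq:disc} to $F=(I\varphi)\,du$. With \eqref{eq:I}, this gives
\[
\langle\varphi,\sL\tilde u-a\Delta u\rangle\prec t^{-1/2}\|\nabla u\|\big(\cE(\varphi)^{1/2}+t^{-1}\|\varphi\|\big).
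\]
To remove the last term, let $v$ be the projection of $I\varphi$ onto $\mathcal B_t$. Then $\|\nabla v\|$, $\cE(Pv)^{1/2}$ and $t^{-1}\|\varphi-Pv\|$ are all $O_\prec(\cE(\varphi)^{1/2})$. Apply the last display to $\varphi-Pv$ and \eqref{eq:A} to $Pv$. This proves \eqref{eq:B}.

\emph{Step 2: Positivity of $a$.} Let $u$ be a first nonconstant eigenfunction of $\Delta$. Then $u\in\mathcal B_t$ with $t$ comparable to $1/\e$, and $\|\nabla u\|$ is comparable to $\e\|u\|$. By \eqref{eq:C}, \eqref{eq:I} and the Poincar\'e inequality for $I\tilde u$, we have $\|\nabla u\|^2\prec\cE(\tilde u)$. On the other hand, $\cE(\tilde u)\le\langle Pu,\sL\tilde u\rangle=(a+O_\prec(\e))\|\nabla u\|^2$. So $a=0$ would imply $1\prec\e$, which is false.

\emph{Step 3: The $L^2$ bound.} Put $S=s/(\e\sqrt a)$, so that $s^2\Ln=S^2\sL$ and $s^2\cL=S^2a\Delta$. For $S<1$, \eqref{eq:main} is trivial because both operators are contractions. So let $1\le S\le C/\e$, and put
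\[
\tau=S^{-2},\qquad\mathsf R=(\tau+\sL)^{-1},\qquad\|u\|_*^2=\|\nabla u\|^2+\tau\|u\|^2 .
\]
Let $t\le S$ and $u,v\in\mathcal B_t$. Set $f=(\tau+a\Delta)u$ and $g=(\tau+a\Delta)v$. Define the residual $r_u=(\tau+\sL)\tilde u-\Pi f$, and likewise $r_v$. By Step 1,
\[
\|r_u\|\prec t^{-1}\|u\|_*,\qquad\langle r_u,\mathsf Rr_u\rangle\prec t^{-1}\|u\|_*^2,\qquad\langle Pv,r_u\rangle\prec t^{-1}\|u\|_*\|v\|_* .
\]
Also $\|g\|\le Ct^{-1}\|v\|_*$. Since $\mathsf R\Pi f=\tilde u-\mathsf Rr_u$ and $\mathsf R\Pi g=\tilde v-\mathsf Rr_v$, we obtain
\begin{equation}\label{eq:key}
\langle g,\mathsf R\Pi f-u\rangle=\langle g,\tilde u-u\rangle-\langle\tilde v-Pv,r_u\rangle-\langle Pv,r_u\rangle+\langle r_v,\mathsf Rr_u\rangle\prec t^{-1}\|u\|_*\|v\|_* .
\end{equation}

Now let $f,g\in L^2(X)$ be arbitrary unit vectors, and let $t_0$ be the largest dyadic number not exceeding $\min(S,1/\e)$. Decompose $f$ and $g$ along the spectral intervals $[0,t_0^{-2}]$, then $(t^{-2}/4,t^{-2}]$ for dyadic $1\le t<t_0$, and finally $(1,\infty)$. A piece $f_t$ with index $t\le t_0$ has $\|(\tau+a\Delta)^{-1}f_t\|_*\le Ct$. By \eqref{eq:key}, two pieces with indices $t\le t'$ contribute $O_\prec(t^{-1}tt')=O_\prec(S)$. There are $O(\log^2n)$ such pairs.

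For the last piece $f_\infty$, \eqref{eq:I} gives $\langle f_\infty,\varphi\rangle\prec\cE(\varphi)^{1/2}$. We apply this to $\varphi=\mathsf R\Pi g$, which has $\cE(\varphi)^{1/2}\le S$, and note that $\|(\tau+a\Delta)^{-1}f_\infty\|\le C$. The piece $g_\infty$ is treated symmetrically. Hence $\|\mathsf R\Pi-(\tau+a\Delta)^{-1}\|\prec S$. Multiplying by $\tau$ gives
\begin{equation}\label{eq:L2}
\|A_S-B_S\|_{L^2\to L^2}\prec1/S,\qquad A_S=(1+S^2\sL)^{-1}\Pi,\quad B_S=(1+S^2a\Delta)^{-1}.
\end{equation}

\emph{Step 4: The $L^\infty$ bound.} Let $\|f\|_{(R)}=\sup_zR^{-d/2}\|f\|_{L^2(B(z,R))}$. The operators $A_R$ and $B_R$ preserve constants. By \eqref{eq:heat} and the Gaussian heat kernel bound on $X$, they are negligible beyond a distance $O_\prec(R)$. Localizing \eqref{eq:L2} therefore gives, for $\|f\|_\infty\le C$ and up to negligible errors,
\[
\|(A_R-B_R)f\|_{(R)}\prec\min\big(R^{-1}\|f\|_\infty,\ \Lip(f)\big).
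\]
Let $\|f\|_\infty\le1$, $u=B_Sf$ and $\varphi=A_Sf-\Pi u$. The gradient estimate for the heat semigroup gives $\Lip(u)\le C/S$, so $\|u-\Pi u\|_\infty\prec1/S$. For $1\le R\le S$, the two resolvent equations give
\[
(1-A_R)\varphi=\Pi(A_R-B_R)\big(u+R^2S^{-2}(f-u)\big)-R^2S^{-2}A_R\varphi .
\]
Thus $\|(1-A_R)\varphi\|_{(R)}\prec S^{-1}+R^2S^{-2}\|\varphi\|_\infty$. Also $\|\varphi\|_{(S)}\prec1/S$.

Fix $\gamma>0$. If $S\le n^\gamma$, then trivially $\|\varphi\|_\infty\le2n^\gamma/S$. Otherwise put $R_0=n^{-\gamma}S$ and write
\[
\varphi=e^{-R_0^2\sL}\varphi+\int_0^{R_0^2}R^{-2}\,e^{-\zeta\sL}(1+R^2\sL)(1-A_R)\varphi\,d\zeta,\qquad R=\max(1,\sqrt\zeta).
\]
By \eqref{eq:heat} and the spectral theorem, $e^{-\zeta\sL}(1+R^2\sL)$ has norm $\tilde O(R^{-d/2})$ from $L^2$ to $L^\infty$, and it is negligible beyond a distance $\tilde O(R)$. It therefore maps $\|\cdot\|_{(R)}$ to $L^\infty$ with norm $O_\prec(1)$, and so does $e^{-R^2\sL}$. Hence
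\[
\|\varphi\|_\infty\prec n^{\gamma d/2}S^{-1}+n^{-2\gamma}\|\varphi\|_\infty .
\]
The last term can be absorbed, and $\gamma$ is arbitrary. So $\|A_S-B_S\|_{L^\infty\to L^\infty}\prec1/S$. Self-adjointness and interpolation give the same bound on every $L^p$. Returning to the units of $\M$ proves Theorem \ref{thm:main}. \qed

\section{Proofs of the Remaining Results}

Here the units are those of $\M$, except in the last proof.

\begin{proof}[Proof of Corollary \ref{cor:spec}]
Take $s=(1+\lambda_j)^{-1/2}$. By the min-max principle, the $j$th eigenvalues of the two operators in \eqref{eq:main} differ by at most $\e_\delta/s\le1/4$. The continuum eigenvalue is at least $1/2$, so inverting gives $s^2|\lambda_j^n-\lambda_j|\le8\e_\delta/s$. For a unit eigenvector $\phi$, \eqref{eq:main} then gives $\|(1+\cL)^{-1}\phi-(1+\lambda_j)^{-1}\phi\|\le C_j\e_\delta$. The last claim follows because $\lambda_j$ is isolated in the spectrum.
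\end{proof}

The scalar case of the next lemma is classical \cite{APe}. We include a proof because the constant must not depend on the size of the matrices.

\begin{lemma}\label{lem:op}
Let $A,B$ be self-adjoint with spectra in $[0,1]$ and $\|A-B\|\le\theta\le1/2$. If the matrix-valued function $F$ is $1$-Lipschitz in operator norm, then $\|F(A)-F(B)\|\le C\theta\log(1/\theta)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $2^{-J}$ be comparable to $\theta$. Take a Whitney partition of $[0,1]^2$ into products $I\times I'$ of dyadic intervals of equal length $2^{-j}$, $j\le J$. It satisfies $\dist(I,I')\le C2^{-j}$ always, and $\dist(I,I')\ge2^{-j}$ unless $j=J$. Subtracting a constant matrix from $F$ shows that the spectral projections satisfy
\[
\|E_A(I)(F(A)-F(B))E_B(I')\|\le C2^{-j}\|E_A(I)E_B(I')\|\le C\theta .
\]
For $j<J$, the last step is the $\sin\Theta$ theorem, $\|E_A(I)E_B(I')\|\le\|A-B\|/\dist(I,I')$ \cite{DK}. At each level, each interval occurs $O(1)$ times. By orthogonality, each level contributes at most $C\theta$.
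\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mnn}]
Constants and logarithms can be absorbed by decreasing $\delta$. For (a), we first show that
\begin{equation}\label{eq:filter}
\|\widehat H(\Ln)\Pi f-\widehat H(\cL)f\|\lesssim(1+C_H)\,\e_\delta\|\cL^{1/2}f\| .
\end{equation}
Constants are reproduced exactly, so assume $f$ has mean zero. For dyadic $s\in[2\e_\delta,1]$, let $f_s$ be the part of $f$ with $s^2(1+\lambda)\in[1,4)$. Then $\|f_s\|\le Cs\|\cL^{1/2}f\|$. The rest of $f$ has norm at most $C\e_\delta\|\cL^{1/2}f\|$, and on it we use $\|\widehat H\|\le1$.

Let $\chi$ be a fixed Lipschitz cutoff in the variable $s^2(1+\lambda)$, equal to one on $[1,4]$ and supported in $[1/2,8]$. As functions of $(1+s^2\lambda)^{-1}$, both $\chi$ and $\chi\widehat H$ are $C(1+C_H)$-Lipschitz and vanish near zero. By \eqref{eq:main} and Lemma \ref{lem:op},
\[
\|(\chi\widehat H)(\Ln)\Pi f_s-\widehat H(\cL)f_s\|+\|(1-\chi(\Ln))\Pi f_s\|\lesssim(1+C_H)(\e_\delta/s)\|f_s\| .
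\]
Summing over $s$ proves \eqref{eq:filter}. If $\widehat H$ is only Lipschitz, the right side gains a factor $s^{-2}$. Stopping at $s=\e_\delta^{1/3}$ then gives \eqref{eq:filter} with $\e_\delta^{1/3}$.

Neither a non-amplifying filter nor composition with $\sigma$ increases the Dirichlet energy. So $\|\cL^{1/2}f_\ell\|\le C\Lip(f)$ for all $\ell$. Since $\sigma$ commutes with extension to the cells, \eqref{eq:filter} gives
\[
\|\mathbf x_\ell-f_\ell\|\le\|\mathbf x_{\ell-1}-f_{\ell-1}\|+\tilde O\big((1+C_H)\e_\delta\Lip(f)\big).
\]
As $\|\mathbf x_0-f\|_\infty\le C\e_\delta\Lip(f)$, this proves \eqref{eq:mnn}.

For (b), let $A$ and $B$ be the operators in \eqref{eq:main} with $s=1$. They are contractions of $L^\infty$, so $\|A^j-B^j\|_{L^\infty\to L^\infty}\le j\e_\delta$. By induction, $\|f_\ell\|_\infty\le\|f\|_\infty$, and each layer adds at most $J\e_\delta\|f\|_\infty$ to $\|\mathbf x_\ell-f_\ell\|_\infty$. Also by induction, each channel of $f_\ell$ has Lipschitz constant at most $\max(\Lip(f),C\|f\|_\infty)$. This lets us pass from the points of $U_v$ to $v$.

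For the last statement, the pointwise characterization of $H^1$ \cite{Haj} gives a function $\psi$ with $\|\psi\|\le C\|\cL^{1/2}f_L\|$ and $|f_L(x)-f_L(y)|\le\dist(x,y)(\psi(x)+\psi(y))$ off a null set. Hence $\|\Pn f_L-f_L\|\le C\e_\delta(\|\Pn\psi\|+\|\psi\|)$. Since $\psi$ is deterministic and $N\ge cn$ w.o.p., Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix a closed ball $\Omega\subset\M$ on which $du\ne0$, and use the units of $X$. Call a sample point $x\in\Omega$ \emph{typical} if:
\begin{itemize}
\item its edges have length at most $A$;
\item $B(x,2A)$ contains at most $A'$ points;
\item $|\sum_{y\in Y}(u(y)-u(x))|\ge\alpha\e$ for every nonempty set $Y$ of other sample points in $B(x,A)$.
\end{itemize}
By (W1), the first condition fails with probability at most $C\int_A^\infty r^{d-1}e^{-cr^d}dr$. The second fails with probability at most $CA^d/A'$. If the third fails and all but one point of $Y$ are fixed, the last point lies in a set of volume at most $C_A\alpha$. Summing over $|Y|$ bounds this probability by $C_A'\alpha$. Choosing $A$, $A'$ and $\alpha$ in turn makes the total as small as we wish.

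By Lemma \ref{lem:disc}, $|V\cap\Omega|\ge cn$ w.o.p. By Markov's inequality, with probability at least $1-\theta$ the set $V_0$ of typical vertices of $V$ has at least $cn/2$ elements. At each of them, $|\sL\Pn u|\ge\alpha\e$. The matrix $\mathbf 1_{V_0}\sL$ has absolute row and column sums at most $2A'$, so its norm is at most $2A'$. In the norm of $L^2(\Gn)$, we conclude that
\[
c\alpha\e\le\|\mathbf 1_{V_0}\sL\Pn u\|\le2A'\|\mathbf x-\Pn u\|+a\e^2\|\Ln\mathbf x\| .\qedhere
\]
\end{proof}

\end{document}
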